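# Rest or Perpetual Rotation in Adaptive Bearing-Only Formation Control: The Critical Exponent Is 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the followers stop, relative to their leaders, under the adaptive bearing-only law of Cheah and Deghat. That law combines feedback of exponent $\alpha\in(0,1)$ with an integral estimate of a constant disturbance. Consider an infinitesimally rigid formation in 3D with two leaders and no follower on the line through them. For $\alpha<1/2$ and generic local frames, every solution that attains the shape comes to rest. Unless it stops in finite time, its final orientation lies in a finite set that is independent of the disturbance, the gains and $\alpha$. For $\alpha>1/2$, every sufficiently weak multiple of a disturbance with nonzero torque makes a formation started at its target turn forever, and we find the angle to leading order. At $\alpha=1/2$ both behaviors occur, depending on the gains. Near the target, the worst-case decay exponent of the shape error is exactly $1/\max(\alpha,1-\alpha)$.

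## 1 Introduction

Elevation angles allow agents to control the shape of a formation from bearings taken in their own frames [Chen and Sun, 2022]. Bounded disturbances were treated in this setting by Garanayak and Mukherjee [2023]. Integral action is a standard remedy for constant disturbances and unknown leader velocities [Rozenheck et al., 2015; Zhao and Zelazo, 2017]. Cheah and Deghat [2024] combined it with fractional-power feedback to obtain finite-time input-to-state stability (FTISS) and asymptotic convergence of the shape error. They give no rate for the latter.

Convergence of the shape does not determine the motion. The 3D example of Cheah and Deghat is a tetrahedron with two leaders, which can turn about the line through the leaders without changing any measured error. We ask whether it stops, and where.

Rigid formations are known to move persistently when neighbors have inconsistent measurements [Mou et al., 2016]. A general theory of that effect is given by García de Marina [2026]. There, the motion is sustained by a permanent distortion. Here the measurements are exact, and both the distortion and the estimation error tend to zero.

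The closest results on rates concern one degree of freedom. In that case the closed loop is the oscillator $\ddot w+|\dot w|^{\alpha-1}\dot w+w=0$. Its finite-time and slowly decaying orbits were studied by Amann and Díaz [2003] and Vázquez [2003]. For $\alpha=1$ the closed loop is the Hessian-damped system of Alvarez et al. [2002] with the viscous term removed. We know of no earlier description of the motion that the fractional law produces along a curved set of targets.

That motion results from two competing rates. An estimation error of size $a$ turns the formation at a rate of order $a$. The estimator changes the error at a relative rate of order $a^{1/\alpha-1}$. The two orders coincide at $\alpha=1/2$. Our contributions concern compact nondegenerate target manifolds, and are as follows.

(i) For $\alpha<1/2$, we find the leading term of the error for every solution that approaches the target without reaching it in finite time. The estimator retains only a vector of signs. For a circle of targets and nonresonant frames, this confines the final orientation to a finite set (Theorem 1, Corollary 1).

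(ii) For $\alpha>1/2$, we prove a dichotomy between rest and perpetual motion. We show that rest is exceptional among small disturbances, and compute the rotation law on a circle (Theorem 2).

(iii) For $\alpha=1/2$ and a circle, we prove rest for small $k_e/k_p^2$ and nonresonant frames. For large $k_e/k_p^2$, we prove logarithmic rotation from an open set of initial data (Theorem 3). The value $\alpha=1/2$ is also the unique maximizer of the local worst-case decay exponent whenever the target is not isolated (Corollary 2).

The proofs use three classical devices: energies with a cross term [Haraux and Zuazua, 1988], reduction to a constraint manifold [Rubin and Ungar, 1957], and limits of time translates [Benaïm and Hirsch, 1996]. All estimates needed are proved below.

*Notations:* We write $\beta=1/\alpha$, and $[x]^q=\mathrm{sig}(x)^q$ for the vector with entries $\mathrm{sign}(x_j)|x_j|^q$. The Euclidean norm is $\|\cdot\|$ and the $\ell^q$ norm is $\|\cdot\|_q$. Positive constants $c,C$ may depend on $\alpha$, the target and the frames, but not on the gains. Constants $\bar c,\bar C$ may also depend on the gains. None of them depends on the solution. The symbols $O$, $o$, $\asymp$ and $\sim$ (ratio tending to one) refer to $t\to\infty$ along a given solution. We often use

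$$([x]^\beta-[y]^\beta)^\top(x-y)\ge c\|x-y\|^{\beta+1}.\tag{1}$$

## 2 Preliminaries

### 2.1 Elevation Angles and the Target Manifold

Consider $n_f$ followers in $\mathbb R^d$, with $d=2$ or $3$, and put $N=dn_f$. Follower $i$ has a frame $Q_i\in SO(d)$. For each neighbor $j$ it measures the local bearing ${}^ig_{ij}$ and the elevation function $f_{ij}=\|p_i-p_j\|/\rho$, where $\rho$ is the rod height or ball radius. The vector $z_e$ collects the errors $f_{ij}-f_{ij}^*$, where $f_{ij}^*>0$. With the law of Cheah and Deghat, follower $i$ obeys

$${}^i\dot p_i=k_p[\zeta_i]^\alpha-{}^i\hat\omega_i+{}^i\omega_i,\qquad {}^i\dot{\hat\omega}_i=-k_e\zeta_i,\qquad \zeta_i=\sum_{j\in\mathcal N_i}{}^ig_{ij}(f_{ij}-f_{ij}^*),\tag{2}$$

where $k_p,k_e>0$.

*Assumption 1: The graph is fixed and undirected. The frames and the disturbances ${}^i\omega_i$ are constant. The leaders share a constant velocity $v^*$, possibly zero.*

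Let $p,w\in\mathbb R^N$ have the blocks $Q_i^\top(p_i-tv^*)$ and ${}^i\omega_i-Q_i^\top v^*-{}^i\hat\omega_i$. When the estimates start at zero, $w(0)$ is the total disturbance. Put $V_1(p)=\frac\rho2\|z_e\|^2$, so that $\zeta_i$ is the $i$th block of $-\nabla V_1$. Define

$$U=k_p^\beta V_1,\qquad G=\nabla U,\qquad u=[G]^\alpha,\qquad \kappa=k_e/k_p^\beta .$$

Then (2) becomes

$$\dot p=w-u,\qquad \dot w=-\kappa G=-\kappa[u]^\beta.\tag{3}$$

With $a=\|w\|$, the energy $E=\kappa U+a^2/2$ satisfies

$$\dot E=-\kappa\|u\|_{\beta+1}^{\beta+1}=-\kappa\|G\|_{1+\alpha}^{1+\alpha}.\tag{4}$$

Up to a factor, $E$ is the Lyapunov function of Cheah and Deghat. System (3) is continuous but not Lipschitz. Our statements hold for all of its solutions, so uniqueness is not needed.

*Assumption 2: The target $\mathcal M\subset\{z_e=0\}$ is a compact connected smooth submanifold of $\mathbb R^N$ without boundary, and $\ker(\partial z_e/\partial p)=T_p\mathcal M$ on $\mathcal M$.*

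The main example, which we call *the circle case*, is an infinitesimally rigid, noncollinear formation in 3D with two distinct leaders. Its only infinitesimal motions fixing the leaders are rotations about their axis. Hence Assumption 2 holds for

$$\mathcal M=\{p_c+r\,n(\theta)\},\qquad n(\theta)=n_1\cos\theta+n_2\sin\theta .$$

Here $n_1,n_2$ are orthonormal, $\theta$ is the physical rotation angle, and $r^2$ is the sum of the squared distances of the followers from the axis. Put $\xi=dn/d\theta$, and let $\Pi$ be the orthogonal projector onto $\mathrm{span}(n_1,n_2)$. The number $r\,\xi^\top w$ is the torque of $w$ about the axis.

For general $\mathcal M$, fix a small tubular neighborhood. In it, let $\bar p$ be the point of $\mathcal M$ nearest to $p$. In the circle case, $\theta$ denotes the angle of $\bar p$. Let $P$ be the orthogonal projector onto $T_{\bar p}\mathcal M$, and put

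$$P^\perp=I-P,\qquad x=p-\bar p,\qquad b=P^\perp w,\qquad \lambda=\|Pw\|.$$

The Hessian $H=\nabla^2U(\bar p)$ vanishes on the tangent space and is positive definite on the normal space. Therefore $\|x\|$, $\|z_e\|$, $\sqrt U$, $\|G\|$ and $\|u\|^\beta$ are comparable. The quantities $k_p^\beta U$ and $\|u\|^{2\beta}$ are comparable with constants independent of the gains. Taylor's formula gives

$$\|G-Hx\|+\|PG\|\le\bar C\|x\|^2,\qquad \|\dot x-P^\perp\dot p\|\le C\|x\|\|\dot p\|,\qquad \|\dot P\|\le C\|\dot p\|.\tag{5}$$

### 2.2 Slow Solutions

**Definition 1.** *A solution is* slow *if $\mathrm{dist}(p,\mathcal M)\to0$ and $z_e$ is not eventually zero. It has* small data *if $p(0)$ lies in the tube and $E(0)$ is below a sufficiently small threshold, which may depend on the gains.*

**Lemma 1.** *A solution with small data exists for all $t\ge0$ and has $E\to0$. There is a time $t_1\ge0$ such that, for $t\le t_1$,*

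$$\|p(t)-p(0)\|\le\bar C\|z_e(0)\|,\qquad \|w(t)-w(0)\|\le\bar C\|z_e(0)\|^{2-\alpha},\tag{6}$$

*and, for $t\ge t_1$,*

$$\|u\|+\|\dot p\|\le Ca,\qquad \|\dot w\|\le C\kappa a^\beta,\qquad E\le a^2\le2a(t_1)^2.\tag{7}$$

*The solution is slow if and only if $a(t_1)>0$. In that case*

$$a^{1-\beta}\le a(t_1)^{1-\beta}+C\kappa(t-t_1)\qquad(t\ge t_1).\tag{8}$$

*Every slow solution has small data after a shift of time.*

*Proof.* By (4), a solution with small data is bounded and stays in the tube. Barbalat's lemma gives $u\to0$, so $x\to0$.

For any solution with $x\to0$, we have $u\to0$ and $\dot w\to0$. Thus $p(t+T)-p(t)=Tw(t)+o(1)$ for each fixed $T$. Since $p$ is bounded and $T$ is arbitrary, $w\to0$. This proves $E\to0$, and also the last assertion.

Let $Z=k_p^\beta U-La^{2\beta}$. Choose $L$, independent of the gains, so large that $Z\ge0$ implies $a\le\|u\|$ and $G^\top w\le\frac12G^\top u$. Wherever $Z>0$, small data give

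$$\dot U\le-\tfrac12\|u\|_{\beta+1}^{\beta+1}\le-\bar cU^{(1+\alpha)/2},\qquad \dot Z\le-\bar c\|u\|^{\beta+1}+\bar C\|u\|^{3\beta-1}<0 .$$

So $\{Z\le0\}$ is forward invariant, and is reached at a first time $t_1\le\bar C\|z_e(0)\|^{1-\alpha}$. Before $t_1$ we have $\|\dot p\|\le\bar C\|z_e(0)\|^\alpha$ and $\|\dot w\|\le\bar C\|z_e(0)\|$, which gives (6). The inequality $Z\le0$ and the monotonicity of $E$ give (7).

If $a(t_1)=0$, the solution is at equilibrium from $t_1$ on. Otherwise (7) gives (8). Then $w$ tends to zero without vanishing, so $G$ is not eventually zero. ∎

Thus, for small data, arrival in finite time requires $\|w(0)\|\le\bar C\|z_e(0)\|^{2-\alpha}$. Since $w=\kappa\int_t^\infty G$, inequality (8) also shows that no slow solution has $z_e=o(t^{-1/(1-\alpha)})$. This is compatible with FTISS, because it is the input $w$ that decays slowly.

The next lemma says that the feedback balances the normal part of $w$.

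**Lemma 2.** *Along a slow solution, let $\mu>0$ be a $C^1$ function with $\mu\to0$, $\dot\mu=O(\mu)$ and $\|b\|+a^2=O(\mu)$. Then $u=O(\mu)$ and $P^\perp u=b+o(\mu)$. In particular, taking $\mu=a$ gives $P^\perp\dot p=o(a)$.*

*Proof.* By (5),

$$\dot U=-(1+o(1))\|u\|_{\beta+1}^{\beta+1}+G^\top b.$$

For large $t$, wherever $U/\mu^{2\beta}$ exceeds a large constant, it follows that

$$\frac d{dt}\log\frac{U}{\mu^{2\beta}}\le-\bar cU^{(\alpha-1)/2}+O(1)<0.$$

Hence $u=O(\mu)$.

Take any $t_k\to\infty$, and put $\mu_k=\mu(t_k)$ and $X_k(\tau)=\mu_k^{-\beta}x(t_k+\mu_k^{\beta-1}\tau)$. On bounded $\tau$-intervals, $\mu/\mu_k\to1$ and $p$ changes by $o(1)$. Also $b$ changes by $o(\mu_k)$, because $\dot b=O(\|G\|+a^2)=O(\mu)$.

Pass to a subsequence along which $p(t_k)$ converges and $b(t_k)/\mu_k\to B$. Let $Y$ be the normal space at the limit point, and let $\Phi$ be the map of Lemma 5 (in the Appendix). By (5) and the Arzelà–Ascoli theorem, a further subsequence of $X_k$ converges in $C^1_{\rm loc}$ to a bounded solution $X:\mathbb R\to Y$ of

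$$dX/d\tau=B-\Phi(HX).$$

The map $X\mapsto\Phi(HX)-B$ has a zero, and is strictly monotone for the inner product defined by $H$. By Lemma 5, $X$ is constant. Evaluating the derivatives at $\tau=0$ gives $(b-P^\perp u)(t_k)/\mu_k\to0$. ∎

## 3 Rest for Exponents Below One Half

Assumptions 1 and 2 remain in force throughout the paper.

### 3.1 Problem Formulation

**Problem 1.** *For $\alpha<1/2$, find the leading term of the error and the possible limits of a slow solution.*

Let $\Sigma=\{-1,0,1\}^N\setminus\{0\}$. For $\sigma\in\Sigma$, let $\mathcal K_\sigma$ be the set of critical points of $p\mapsto\sigma^\top p$ on $\mathcal M$. These sets depend only on the target and the frames.

For a slow solution with small data, define $\epsilon$ by $\dot\epsilon=-\kappa\epsilon^\beta$ and $\epsilon(t_1)=a(t_1)$. Put

$$s=\log\frac{\epsilon(t_1)}{\epsilon},\qquad y=\frac w\epsilon,\qquad \nu=\frac{\dot p}\epsilon,\qquad \eta=\kappa\epsilon^{\beta-2}.$$

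With a prime denoting $d/ds$, system (3) reads

$$\eta\,p'=\nu,\qquad y'=y-[y]^\beta+e,\qquad e=[y]^\beta-[y-\nu]^\beta.\tag{9}$$

If $e$ were absent, each coordinate of $y$ would tend to its own sign.

### 3.2 Asymptotic Analysis

We first show that $e$ is small on average.

**Lemma 3.** *Let $\alpha\le1/2$. There is $\eta_0>0$, independent of the gains, such that a slow solution with small data and $\eta(t_1)\le\eta_0$ satisfies, for $s\ge0$,*

$$c\le\|y\|\le C,\qquad \|\nu\|\le C,\qquad \|e\|\le C\|\nu\|,\qquad \int_s^{s+1}\|e\|\le C\eta^{1/(\beta+1)},\tag{10}$$

*where $\eta$ is evaluated at $s$.*

*Proof.* Consider the tilted potential $h=U-p^\top[w]^\beta$. By (7), $|h|\le Ca^\beta$ and $\kappa a^{\beta-2}\le C\eta_0$. By (1) and (7),

$$\dot h=-([w]^\beta-[u]^\beta)^\top(w-u)-\beta\sum_{j=1}^Np^{(j)}|w_j|^{\beta-1}\dot w_j\le-c\|\dot p\|^{\beta+1}+C\kappa a^{2\beta-1},\tag{11}$$

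where $p^{(j)}$ is the $j$th coordinate of $p$.

Put $W=E+\kappa h$. For small $\eta_0$ we have $a^2/4\le W\le2a^2$. Using $a\le\|u\|+\|\dot p\|$, we obtain

$$\dot W\le-c\kappa\big(\|u\|^{\beta+1}+\|\dot p\|^{\beta+1}\big)+C\eta_0\kappa a^{\beta+1}\le-c\kappa W^{(\beta+1)/2}.$$

Integrate this inequality, use (8), and compare with $\epsilon^{1-\beta}=a(t_1)^{1-\beta}+(\beta-1)\kappa(t-t_1)$. The result is $c\epsilon\le a\le C\epsilon$. With (7), this proves the first three bounds.

Integrating (11) now gives $\int_t^\infty\|\dot p\|^{\beta+1}dt\le C\epsilon^\beta$. Since $\|\dot p\|^{\beta+1}dt=\kappa^{-1}\epsilon^2\|\nu\|^{\beta+1}ds$, we get $\int_s^{s+1}\|\nu\|^{\beta+1}\le C\eta$. Hölder's inequality gives the last bound. ∎

**Theorem 1.** *Let $\alpha<1/2$. For every slow solution there is $\sigma\in\Sigma$ such that*

$$\nabla V_1(p(t))=\left(\frac{\alpha k_p}{(1-\alpha)k_e\,t}\right)^{1/(1-\alpha)}(\sigma+o(1)),\qquad \mathrm{dist}(p(t),\mathcal K_\sigma)\to0.\tag{12}$$

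*If $\mathcal K_\sigma$ is finite, then $p(t)$ converges.*

*Moreover, let $\omega_0\in\mathbb R^N$ have no zero entry. For all small $\gamma>0$, every solution with $w(0)=\gamma\omega_0$ and $\mathrm{dist}(p(0),\mathcal M)\le\gamma$ is slow and has $\sigma=\mathrm{sign}(\omega_0)$.*

*Proof.* Since $\beta>2$, Lemma 3 applies after a shift of time, and $\eta$ decays exponentially in $s$. Hence $\int^\infty\|e\|\,ds<\infty$. Lemma 6 (in the Appendix), applied to each coordinate, gives $y\to\sigma\in\{-1,0,1\}^N$ and $\int^\infty\|y'\|\,ds<\infty$. By (10), $\sigma\ne0$.

The function $\phi=U/\epsilon^\beta-p^\top[y]^\beta$ is bounded, and

$$\phi'=-e^\top\nu/\eta+\beta U/\epsilon^\beta-p^\top([y]^\beta)'.$$

The last two terms are integrable in $s$, because $U=O(\epsilon^{2\beta})$ and $y'$ is integrable. Introduce the time $d\tau=ds/\eta$, which tends to infinity. By (1), $\int^\infty\|\nu\|^{\beta+1}d\tau<\infty$.

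By (5), $P[y-\nu]^\beta=PG/\epsilon^\beta\to0$. Since $[\sigma]^\beta=\sigma$, this gives $P\sigma=Pe+o(1)$. The function $P\sigma$ is Lipschitz in $\tau$, because $dp/d\tau=\nu$ is bounded. If it did not tend to zero, $\|\nu\|$ would be bounded below on infinitely many disjoint $\tau$-intervals of a fixed length. This contradicts the integral bound. So $P\sigma\to0$, and the limit set of $p$ lies in $\mathcal K_\sigma$. The limit set is connected, so it is a point when $\mathcal K_\sigma$ is finite.

We now have $Pe\to0$, while $P^\perp\nu\to0$ by Lemma 2. Hence $e^\top\nu\to0$, and $\nu\to0$ by (1). Thus $G/\epsilon^\beta\to\sigma$. Substituting $\epsilon\sim((\beta-1)\kappa t)^{-1/(\beta-1)}$ gives (12).

For the last assertion, let $\gamma\to0$. By (6), $w(t_1)/\gamma\to\omega_0$ uniformly over the solutions considered. These solutions are therefore slow, with $\eta(t_1)\to0$ and $y|_{s=0}\to\omega_0/\|\omega_0\|$. Lemma 3 and Lemma 6(a) identify the signs. ∎

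In the circle case, call the frames *nonresonant* if $\Pi\sigma\ne0$ for all $\sigma\in\Sigma$.

**Corollary 1.** *In the circle case with nonresonant frames and $\alpha<1/2$, every slow solution converges to one of the at most $3^N-1$ points*

$$p_c+r\,\Pi\sigma/\|\Pi\sigma\|,\qquad\sigma\in\Sigma .$$

*If no follower lies on the axis, the nonresonant frames form an open set of full measure in $SO(3)^{n_f}$.*

*Proof.* When $\Pi\sigma\ne0$, the set $\mathcal K_\sigma$ consists of the two points $p_c\pm r\Pi\sigma/\|\Pi\sigma\|$. Since $\Sigma=-\Sigma$, Theorem 1 gives the first claim.

Let $\varrho_i\ne0$ be the radius vector from the axis to follower $i$ at $\theta=0$. Let $\sigma_i$ be the $i$th block of $\sigma$. Then $r\,\sigma^\top n_1=\sum_i(Q_i\sigma_i)^\top\varrho_i$ is a nonconstant analytic function on the connected manifold $SO(3)^{n_f}$. Its zero set has measure zero. Nonresonance is a finite collection of open conditions, so the second claim follows. ∎

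## 4 Motion at and Above One Half

### 4.1 Problem Formulation

**Problem 2.** *For $\alpha\ge1/2$, decide whether a slow solution stops. If it does not, find its speed.*

### 4.2 Asymptotic Analysis

We compare the tangential amplitude $\lambda$ with a normal amplitude $m\ge0$, defined by

$$m^2=\kappa U+\tfrac12\|b\|^2-c_0\kappa\|b\|^{\beta-1}b^\top x .$$

Here $c_0$ is a small constant independent of the gains. For small data, $m^2$ is within a factor of two of $\kappa U+\frac12\|b\|^2$. In particular, for $t\ge t_1$ we have $\|b\|\le2m$, $\|x\|\le\bar Cm$ and $m\le\sqrt2a$.

**Lemma 4.** *Let $\alpha\ge1/2$, and consider a slow solution with small data.*

*(a) $a=O(t^{-\beta/2})$.*

*(b) For almost every $t\ge t_1$,*

$$\dot m\le-c\kappa m^\beta+Ca^2\quad(\text{if }m>0),\qquad |\dot\lambda|\le Cam.\tag{13}$$

*(c) For each $\delta\in(0,1]$ there is a constant $C_\delta$, independent of the gains, with the following properties. If $\kappa a(t_1)^{\beta-2}\ge C_\delta$, then either $m\le\delta\lambda$ from some time on, or $a=O(t^{-1/(\beta-1)})$ and $m>\delta\lambda$ on $[t_1,\infty)$. If $\kappa\lambda(t_1)>C_\delta a(t_1)^{3-\beta}$, then the first alternative holds and $\lambda>0$ on $[t_1,\infty)$.*

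*Proof.* (a) Let $W=E-\bar c_1E^\alpha p^\top w$. The quantity $E^{\alpha-1}p^\top w$ is bounded, because $\alpha\ge1/2$. For small $\bar c_1$ we therefore have $E/2\le W\le2E$ and

$$\dot W\le\tfrac12\dot E-\bar c_1E^\alpha(a^2-u^\top w-\kappa p^\top G)\le-c\kappa\|u\|^{\beta+1}-\tfrac12\bar c_1E^{1+\alpha}+\bar c_1\bar CE^\alpha\|u\|^\beta .$$

Here we used $E\le a^2$ and $\|u\|^2\le\|u\|^\beta$. By Young's inequality, the last term is at most $\frac14\bar c_1E^{1+\alpha}+\bar c_1\bar C\|u\|^{\beta+1}$. For small $\bar c_1$ this gives $\dot W\le-\bar cW^{1+\alpha}$, so $E=O(t^{-\beta})$.

(b) We have $\dot b=-\kappa P^\perp G-\dot Pw$ and $\|\dot Pw\|\le Ca^2$. By (5),

$$\frac d{dt}\Big(\kappa U+\tfrac12\|b\|^2\Big)\le-\kappa\|u\|_{\beta+1}^{\beta+1}+\bar Ca\|x\|^2+C\|b\|a^2,$$

$$\frac d{dt}\big(\|b\|^{\beta-1}b^\top x\big)\ge\|b\|^{\beta+1}-\|b\|^\beta\|u\|-\bar C\|b\|^{\beta-1}\|x\|\big(\|x\|+a^2\big).$$

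Young's inequality gives $\|b\|^\beta\|u\|\le\frac12\|b\|^{\beta+1}+C\|u\|^{\beta+1}$. Choose $c_0$ so that the dissipation absorbs the resulting term in $u$.

For small data, the terms containing $\|x\|^2\le\bar C\|u\|^{2\beta}$ are also absorbed by the dissipation, and $\bar C\|b\|^{\beta-1}\|x\|\le m$. Hence

$$\frac d{dt}m^2\le-c\kappa\big(\|u\|^{\beta+1}+\|b\|^{\beta+1}\big)+Cma^2 .$$

Since $m^2\le\|u\|^2+\|b\|^2$ for small data, the first inequality of (13) follows.

Differentiating $P^2=P$ gives $P\dot PP=P^\perp\dot PP^\perp=0$. Therefore

$$\frac d{dt}\frac{\lambda^2}2=(Pw)^\top(\dot Pb-\kappa PG).$$

For small data, $\kappa\|PG\|\le\bar Ca^\beta m\le am$. This proves the second inequality wherever $\lambda>0$. On its zero set, the Lipschitz function $\lambda$ has derivative zero almost everywhere.

(c) In this part, constants may depend on $\delta$. Wherever $m\ge\delta\lambda$, we have $0<a\le(2+1/\delta)m$. So the terms $Ca^2$ and $Cam$ in (13) are at most $Ca(t_1)^{2-\beta}m^\beta$. For large $C_\delta$ it follows that

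$$\dot m+|\dot\lambda|\le-c\kappa m^\beta\qquad\text{wherever }m\ge\delta\lambda .$$

The cone $\{m\le\delta\lambda\}$ is therefore forward invariant. If it is never entered, integration gives $a\le Cm=O(t^{-1/(\beta-1)})$.

Before the cone is entered, $|\dot\lambda|\le Cm^2\le-C\kappa^{-1}m^{2-\beta}\dot m$. The total variation of $\lambda$ in that period is thus at most $C_\delta\kappa^{-1}a(t_1)^{3-\beta}$, after enlarging $C_\delta$.

The second hypothesis in (c) implies the first, since $\lambda\le a$. It also keeps $\lambda$ bounded away from zero until the cone is entered. As $\lambda\to0$, the cone must be entered. Inside it, $\lambda\ge a/3>0$. ∎

**Theorem 2.** *Let $\alpha>1/2$. Every slow solution is of exactly one of the following types.*

- *Resting: $p$ has finite length, and $z_e=O(t^{-1/(1-\alpha)})$.*
- *Moving: $p$ has no limit, $\|\dot p\|\asymp t^{-1/(2\alpha)}$, and $0<\limsup t^{1/\alpha}\|z_e\|<\infty$.*

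*There is a constant $\bar C$ such that a solution with small data is moving whenever*

$$\lambda(0)>\bar C\big(\|w(0)\|^{3-1/\alpha}+\|z_e(0)\|^{2-\alpha}\big).\tag{14}$$

*In the circle case, every moving solution satisfies*

$$\dot\theta\sim\pm\sqrt{\frac{k_e}r}\left(\frac{r}{2\alpha k_pJ\,t}\right)^{1/(2\alpha)},\qquad J=\frac1{2\pi}\int_0^{2\pi}\|n(\theta)\|_{1+\alpha}^{1+\alpha}\,d\theta .\tag{15}$$

*In particular $|\theta|\asymp t^{1-1/(2\alpha)}\to\infty$. For small data satisfying (14), the sign is that of the initial torque.*

*Proof.* Since $\beta<2$, Lemma 4(c) with $\delta=1$ applies to all slow solutions with small data. Its second alternative gives the resting type, by (7) and $1/(\beta-1)>1$.

Suppose instead that $m\le\lambda$ eventually, so that $\lambda\le a\le3\lambda$. Put $\mu=\lambda^{2\alpha}$, and note that $\mu^\beta=\lambda^2$ and $\mu=o(\lambda)$. By (13),

$$\frac d{dt}\log\frac m\mu\le-c\kappa m^{\beta-1}+C\frac{\mu^\beta}m+Cm .$$

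This is negative when $t$ and $m/\mu$ are large, so $m=O(\mu)$. Then $\dot\lambda=O(\lambda^{1+2\alpha})$. Together with Lemma 4(a), this gives $\lambda\asymp t^{-\beta/2}$.

Lemma 2 gives $u=O(\mu)$. Hence $\dot p=w+o(a)$, $a\sim\lambda$ and $G=O(\lambda^2)=O(t^{-\beta})$. If $G$ were $o(t^{-\beta})$, integrating (4) would give $E=o(t^{-\beta})$, which is false.

In the time $\tau=\int a\,dt\to\infty$, we have $dp/d\tau=w/a+o(1)$, and the unit vector $w/a$ has bounded derivative. So $p$ is displaced by at least a fixed amount over every late $\tau$-interval of a suitable fixed length. Hence $p$ has no limit, and the solution is moving.

Next, let $\Delta$ denote the sum in parentheses in (14). By (6), $Pw$ changes on $[0,t_1]$ by at most

$$\bar C\big(\|z_e(0)\|\|w(0)\|+\|z_e(0)\|^{2-\alpha}\big)\le\bar C\Delta.$$

Also $a(t_1)^{3-\beta}\le\bar C\Delta$. Both estimates use $1<3-\beta<2$. If the constant in (14) is large enough, then $\lambda>0$ on $[0,t_1]$ and the last part of Lemma 4(c) applies. So the solution is moving and $\lambda$ never vanishes. In the circle case, the torque keeps its sign.

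It remains to prove (15). We have $r\dot\theta\sim\xi^\top w=\pm\lambda$ and $\dot P=-\dot\theta(n\xi^\top+\xi n^\top)$. Therefore

$$\dot b=-\kappa P^\perp G+\frac{\lambda^2}r\,(n+o(1)).$$

Take $t_k\to\infty$, and put $\mu_k=\mu(t_k)$ and $B_k(\tau)=b(t_k+\mu_k^{1-\beta}\tau)/\mu_k$. The time unit is $\mu_k^{1-\beta}=\lambda(t_k)^{2\alpha-2}=o(1/\lambda(t_k))$. So on bounded $\tau$-intervals, $\theta$ changes by $o(1)$ and $\mu/\mu_k\to1$.

Along a subsequence, $n(\theta(t_k))$ converges to some $n_\infty$, and $B_k$ converges locally uniformly to a bounded function $B$ with values in the limiting normal space. By Lemma 2 and (5), $G/\mu_k^\beta\to\Phi^{-1}(B)$. Hence

$$dB/d\tau=n_\infty/r-\kappa\Phi^{-1}(B)\qquad\text{on }\mathbb R.$$

By Lemma 5, $B$ is the equilibrium of this equation. Since the sequence $t_k$ was arbitrary,

$$\kappa G=\frac{\lambda^2}r\,(n(\theta)+o(1)).\tag{16}$$

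In mechanical terms, the shape error supplies the centripetal acceleration. Substituting (16) into (4), and using $2E\sim\lambda^2$, gives

$$\frac d{dt}(2E)^{-\alpha}=2\alpha\kappa^{-\alpha}r^{-1-\alpha}\|n(\theta)\|_{1+\alpha}^{1+\alpha}+o(1).$$

Since $d\log\lambda/d\theta=O(\mu)$, the speed $\dot\theta$ is constant during each revolution up to a factor $1+o(1)$. A revolution lasts $O(t^{\beta/2})=o(t)$. The time average of $\|n\|_{1+\alpha}^{1+\alpha}$ therefore tends to $J$. Thus $\lambda^{-2\alpha}\sim2\alpha\kappa^{-\alpha}r^{-1-\alpha}Jt$, which gives (15). ∎

Because $3-1/\alpha>1$, condition (14) holds for $p(0)\in\mathcal M$ and every sufficiently small nonzero multiple of a disturbance with a tangential component. For fixed $p(0)\in\mathcal M$, the disturbances with $\|w(0)\|\le\gamma$ that allow the formation to stop lie in a set of relative volume at most $\bar C\gamma^{(2-1/\alpha)\dim\mathcal M}$.

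### 4.3 The Critical Exponent

The simulations and experiments of Cheah and Deghat all use $\alpha=1/2$. At this value, $\eta$ is the constant $\kappa=k_e/k_p^2$.

**Theorem 3.** *Let $\alpha=1/2$.*

*(a) Every slow solution has $a\asymp1/t$ and $0<\limsup t^2\|z_e\|<\infty$.*

*(b) In the circle case with nonresonant frames, there is $\kappa_->0$ such that for $\kappa\le\kappa_-$ every slow solution satisfies (12) for some $\sigma\in\Sigma$. It converges to one of the points in Corollary 1.*

*(c) In the circle case, there is $\kappa_+>0$ with the following property. If small data satisfy $\|z_e(0)\|\le\|w(0)\|$ and $\kappa\lambda(0)>\kappa_+\|w(0)\|$, then $\dot\theta$ eventually has a fixed sign, $|\dot\theta|\asymp1/t$ and $|\theta|\asymp\log t$.*

*The constants $\kappa_\pm$ are independent of the gains.*

*Proof.* (a) Combine (7), (8), Lemma 4(a) and $w=\kappa\int_t^\infty G$.

(b) For small $\kappa$, Lemma 3 applies after a shift of time. Fix $\delta\le1/3$, independent of the gains, so small that:

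- the bound $\|y\|\ge c$ in (10) excludes $\|y\|_\infty\le\delta$;
- $\|\Pi[y]^2\|\ge c$ on each cube $\|y-\sigma\|_\infty\le\delta$ with $\sigma\in\Sigma$.

For small $\kappa$, Lemma 6(a) shows that $y$ eventually stays in one such cube. On that cube write $\Pi[y]^2=\|\Pi[y]^2\|\,n(\vartheta(y))$, where $\vartheta$ is $C^1$ and $\|\nabla\vartheta\|\le C$. Put $\psi=\theta-\vartheta(y)$.

By (1), the scalar equation $\xi^\top[y-v\xi]^2=0$ has a unique root $v=v(\theta,y)$, which is continuous in $(\theta,y)$. This root has the sign of $\xi^\top[y]^2=-\|\Pi[y]^2\|\sin\psi$, and satisfies $c|\sin\psi|\le|v|\le C$.

Lemma 2 and (5) give $P^\perp\nu\to0$ and $\xi^\top[y-\nu]^2\to0$. By (1), $\nu=v\xi+o(1)$. So (9) becomes

$$\kappa r\,\theta'=v+o(1),\qquad y'=y-[y-v\xi]^2+o(1).\tag{17}$$

We have $|\nabla\vartheta^\top y'|\le C$. For small $\kappa$ and large $s$, the derivative of $\cos\psi$ is therefore positive at each of its zeros. Hence eventually $|\psi-\psi_0|\le\pi/2$ for a fixed $\psi_0\in\pi\mathbb Z$.

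Take any $s_k\to\infty$. A subsequence of the translates $(\theta,y)(s_k+\cdot)$ converges locally uniformly to a solution on $\mathbb R$ of (17) without the $o(1)$ terms. This solution stays in the same region. We claim that it is constant.

Let $I$ be a compact interval, and let $D$ be the sum of the values of $|\psi-\psi_0|+\|y-\sigma\|$ at its two endpoints. In the region considered, $\mathrm{sign}(\psi-\psi_0)\,v$ equals $|v|$ throughout or $-|v|$ throughout. Integrating the derivative of $|\psi-\psi_0|$ gives the first inequality below, and Lemma 6(b) gives the second:

$$\int_I|v|\le C\kappa\Big(D+\int_I\|y'\|\Big),\qquad \int_I\|y'\|\le C\Big(D+\int_I|v|\Big).$$

For small $\kappa$ these imply $\int_I(|v|+\|y'\|)\le CD$.

Since $D$ is bounded, the limit solution has finite total variation. It therefore tends to equilibria as $s\to\pm\infty$. The only equilibrium in the region is $(\psi,y)=(\psi_0,\sigma)$. So $D\to0$ as $I$ exhausts $\mathbb R$, and the same inequality proves the claim.

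The original solution thus has $y\to\sigma$, $\psi\to\psi_0$ and $\nu\to0$. This proves (b).

(c) Suppose that $m\le\delta\lambda$ eventually, where $\delta\le1$. By Lemma 2, (5) and (7),

$$\|u\|_3^3=G^\top u=G^\top b+o(a^3)\le(C\delta+o(1))\lambda^3,$$

with $C$ independent of $\delta$. Fix $\delta$, independent of the gains, so small that this forces $\|u\|\le\lambda/2$ eventually. Then $r\dot\theta=\xi^\top(w-u)+o(a)$ has a fixed sign and size $\asymp\lambda\asymp1/t$.

Finally, take $\kappa_+=2C_\delta$. By (6), the stated small data satisfy $\kappa\lambda(t_1)>C_\delta a(t_1)$. Lemma 4(c) then gives $m\le\delta\lambda$ eventually. ∎

The hypotheses of (c) hold on a set of initial data with nonempty interior as soon as $\kappa>\kappa_+$.

**Corollary 2.** *Let $\dim\mathcal M\ge1$. The largest $q$ such that $z_e=O(t^{-q})$ for every solution with small data is $q=1/\max(\alpha,1-\alpha)$. Its maximum is $2$, attained only at $\alpha=1/2$.*

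*Proof.* A solution with small data that is not slow has $z_e=0$ eventually. For slow solutions, Theorems 1, 2 and 3(a) give the upper bounds. Slow solutions exist by Lemma 1, and for $\alpha>1/2$ moving ones exist by (14). The same theorems then show that the exponent cannot be increased. ∎

## 5 A Worked Example

We apply the theorems to the geometry of the 3D example of Cheah and Deghat. Place stationary leaders at $(\pm\frac12,0,0)$, take a regular tetrahedron as the target, and let $Q_i=I$. Then $r^2=3/2$, and the midpoint of the two followers lies at distance $1/\sqrt2$ from the axis. Start at the target with zero estimates. Apply the same wind $\gamma(\omega_x,\omega_y,\omega_z)$ to both followers, with all three entries positive and $\gamma>0$ sufficiently small.

For $\alpha<1/2$, Theorem 1 gives $\sigma=(1,\dots,1)$. These frames are resonant, but this particular $\mathcal K_\sigma$ has two points. The midpoint converges to $\pm(0,\frac12,\frac12)$. So the formation settles on a diagonal of the agents' frames, whatever the ratio $\omega_y/\omega_z$.

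For $\alpha>1/2$, suppose that the initial midpoint is not parallel to $(0,\omega_y,\omega_z)$. The torque is then nonzero, and the tetrahedron turns forever according to (15), with

$$J=2^{(3-\alpha)/2}\,\frac{\Gamma(1+\alpha/2)}{\sqrt\pi\,\Gamma((3+\alpha)/2)} .$$

By (12) and (16), the exponents $\alpha=1/3$ and $\alpha=2/3$ both give $\|z_e\|\asymp t^{-3/2}$. In the first case the formation stops. In the second, its angle grows like $t^{1/4}$. The decay rate of the shape error alone does not distinguish the two.

## 6 Conclusion

For a rigid formation that can turn about its leaders, the exponent $\alpha=1/2$ separates two kinds of convergence to the same shape. Below it, and for nonresonant frames, slow solutions stop at finitely many orientations selected by the frames. Above it, weak disturbances with nonzero torque cause unbounded rotation. The same exponent gives the best local worst-case decay of the shape error.

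We have not settled convergence for $\alpha<1/2$ when $\mathcal K_\sigma$ is infinite, or the behavior at $\alpha=1/2$ for intermediate gains. We have not computed $\kappa_\pm$, so we do not decide whether the formation stops for the particular gains used by Cheah and Deghat.

## Appendix

**Lemma 5.** *Let $Y$ be a subspace of $\mathbb R^N$, with orthogonal projector $P_Y$.*

*(a) The map $\Phi(X)=P_Y[X]^\alpha$ is a strictly monotone homeomorphism of $Y$.*

*(b) Let $A:Y\to Y$ be continuous and strictly monotone for some inner product, with $A(X^*)=0$. Then $X^*$ is the only solution of $dX/d\tau=-A(X)$ that is bounded on $\mathbb R$.*

*Proof.* The map $\Phi$ is the gradient on $Y$ of $\|X\|_{1+\alpha}^{1+\alpha}/(1+\alpha)$, which is $C^1$, strictly convex and superlinear. This gives (a).

For (b), the squared distance to $X^*$ is nonincreasing. If it is positive at $\tau_0$, then for $\tau\le\tau_0$ the solution lies in a compact set avoiding $X^*$. On that set, the derivative of the squared distance is bounded above by a negative constant. This contradicts boundedness as $\tau\to-\infty$. ∎

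**Lemma 6.** *Let a scalar function satisfy $y'=y-[y]^\beta+e$, with $e$ continuous.*

*(a) For $M\ge1$ and $\delta\in(0,1/3]$ there is $\gamma_0>0$ with the following property. Suppose that $|y|\le M$ and $\int_s^{s+1}|e|\le\gamma_0$ for all $s\ge s_0$. Then eventually $|y-\sigma|\le\delta$ for some $\sigma\in\{-1,0,1\}$. If $|y(s_0)|\ge\delta$, then $\sigma=\mathrm{sign}\,y(s_0)$.*

*(b) If $\sigma\in\{-1,0,1\}$ and $|y-\sigma|\le1/3$ on $[s_1,s_2]$, then*

$$\int_{s_1}^{s_2}|y'|\le|y(s_1)-\sigma|+|y(s_2)-\sigma|+2\int_{s_1}^{s_2}|e| .$$

*Proof.* (a) If $|y|<\delta$ for all $s\ge s_0$, take $\sigma=0$. Otherwise let $s_*$ be the first time with $|y|\ge\delta$, and assume by symmetry that $y(s_*)\ge\delta$.

Choose $T$ such that the flow with $e=0$ maps $[\delta,M]$ to within $\delta/2$ of $1$ at all times at least $T$. For small $\gamma_0$, Gronwall's inequality bounds the effect of $e$ over a time $2T$ by $\delta/2$. Hence $|y-1|\le\delta$ on $[s_*+T,s_*+2T]$. Since $1-\delta\ge\delta$, the argument can be repeated from $s_*+T$, and so on.

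(b) In the stated range, $\mathrm{sign}(y-\sigma)(y-[y]^\beta)=\pm|y-[y]^\beta|$ with a fixed sign. So $|y-\sigma|'$ differs from $\pm|y-[y]^\beta|$ by at most $|e|$ almost everywhere. Integrate, and use $|y'|\le|y-[y]^\beta|+|e|$. ∎
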